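# Drift of Representation as an Incompressible Flow of Neurons in a Wide Polynomial Network with Isotropic Stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract.** In representational drift, single neurons change their tuning while the population keeps its statistics and its performance. In linear networks, the noise of stochastic gradient descent (SGD) rotates the representation rigidly inside a fixed subspace. We determine what it does in a nonlinear two-layer network of width $p$ in the neural tangent scaling. The network has unit-norm neurons, a fixed readout and an arbitrary nonconstant polynomial activation. Stimuli are uniform on a sphere in dimension at least three, and labels are a learnable target plus bounded symmetric noise. The learning rate is small but fixed, and the batch size is at least a width-independent threshold, which is one for Gegenbauer activations. We prove that as $p\to\infty$, on the time scale of $p^2$ steps, the neurons follow a single isotropic, volume-preserving Brownian flow on the sphere. On this scale the neural tangent kernel, the representational similarity and the distribution of the error stay constant. Volume is preserved because SGD generates a restoring force on the kernel that acts as a pressure. The flow is a rigid rotation exactly when the activation is linear or purely quadratic. For every other polynomial it is chaotic and mixing, and the representation becomes orthogonal to the subspace in which it started.

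## 1. Introduction

Neural responses to a fixed stimulus change over days and weeks in the hippocampus (Ziv et al., 2013), the piriform cortex (Schoonover et al., 2021) and the visual cortex (Deitch et al., 2021). Individual cells gain and lose their tuning, while summary statistics of the population change little.

Pashakhanloo & Koulakov (2023) proposed that the noise of online learning is enough to cause this drift. For a linear autoencoder trained by SGD, they derived a rotational diffusion of the hidden layer at a rate cubic in the learning rate. That rotation is rigid, and it never leaves the subspace occupied by the existing representations. It also rests on a continuous symmetry of the weights, which an elementwise nonlinearity generally destroys. They expected drift to persist in nonlinear networks and left the question open. Later simulations of small nonlinear networks show drift (Pashakhanloo, 2025), but also a collapse of the neurons onto a few directions (Pashakhanloo & Zavatone-Veth, 2026).

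Can SGD noise alone replace the tuning of all neurons in a large nonlinear population, and leave its statistics and performance intact? We prove that it can. Our model has unit-norm neurons, a fixed readout, a polynomial activation, isotropic stimuli and noisy labels. For small fixed learning rates and batch sizes above a threshold, we find the limit of SGD over $p^2$ steps as the width $p$ grows. The rotations of the linear theory are replaced by volume-preserving diffeomorphisms of the space of neurons, and we classify the activations for which these mix the code. One consequence is that a network can be described by a constant neural tangent kernel (NTK) long after its neurons have forgotten their initial weights.

## 2. Model and Theory

We define the network (Section 2.1), identify the directions in which it can drift (Section 2.2), and state the limit theorem (Section 2.3). Sections 3 and 4 derive its consequences for single neurons and for the whole code. Proofs are in the Appendix. Repeated Greek indices are summed in products, unless a sum or a fixed pair of indices is displayed.

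### 2.1 Neural network model

Let $d\ge3$, and let $\nu$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^d$. The spherical harmonics of degree $\ell$ form a space $\mathcal H_\ell$, on which the Laplacian $\Delta$ equals $-\lambda_\ell$, with $\lambda_\ell=\ell(\ell+d-2)$. All gradients are taken along the sphere.

The activation $\sigma$ is a nonconstant polynomial. We subtract its spherical mean, which will not affect the output. By the Funk–Hecke formula,
$$\sigma(w\cdot x)=\sum_{\alpha=1}^N c_\alpha Y_\alpha(w)Y_\alpha(x).\tag{1}$$
Here $\{Y_\alpha\}$ is an orthonormal basis of harmonics for $\mathcal F=\bigoplus_{\ell\in\mathcal I}\mathcal H_\ell$, where $\mathcal I$ is a finite set of positive degrees. The coefficient $c_\alpha\ne0$ depends only on the degree of $Y_\alpha$, and $\lambda_\alpha$ denotes the corresponding eigenvalue. We call $\sigma$ *pure* if $\mathcal I$ has one element, that is, if $\sigma$ is a multiple of a Gegenbauer polynomial.

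The network has an even number $p$ of neurons $w_i\in\mathbb S$, initially independent with law $\nu$, and readout weights $a_i=(-1)^i$. The representation of a stimulus $x$ and the output are
$$\mathbf h(x)=p^{-1/2}\big(\sigma(w_i\cdot x)\big)_{i\le p},\qquad \hat y(x)=a\cdot\mathbf h(x).$$

Each step uses $B$ fresh samples $x_b\sim\nu$, with labels $y_b=y^*(x_b)+\xi_b$. The target $y^*\in\mathcal F$ is arbitrary and fixed. The $\xi_b$ are i.i.d., independent of the stimuli, bounded and symmetric, with variance $\varsigma^2>0$. With a prime marking the next step, SGD is
$$w_i'=\frac{w_i-\eta\nabla_{w_i}l}{|w_i-\eta\nabla_{w_i}l|},\qquad l=\frac1{2B}\sum_{b}\big(\hat y(x_b)-y_b\big)^2 .\tag{2}$$
The learning rate $\eta$ does not depend on $p$. No noise is added to the weights.

Put $\epsilon=p^{-1/2}$, $f_\alpha=c_\alpha Y_\alpha$, $X_\alpha=\nabla f_\alpha$ and $\phi=(Y_\alpha)_\alpha$. Define the error $r\in\mathbb R^N$ by $\hat y-y^*=r\cdot\phi$. Then
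$$\nabla_{w_i}l=\epsilon\, a_i\, g_\alpha X_\alpha(w_i),\qquad g=Ar-\zeta,\tag{3}$$
where $A=B^{-1}\sum_b\phi(x_b)\phi(x_b)^T$ and $\zeta=B^{-1}\sum_b\xi_b\phi(x_b)$. We have $\mathbb EA=I$ and $\mathbb E\zeta\zeta^T=sI$, with $s=\varsigma^2/B$. The pairs $(A,\zeta)$ and $(A,-\zeta)$ have the same law.

The NTK is $\phi(x)^TK\phi(x')$, where
$$K_{\alpha\beta}=\frac1p\sum_iX_\alpha(w_i)\cdot X_\beta(w_i).\tag{4}$$
Its infinite-width value is $\bar K=\operatorname{diag}(\kappa_\alpha)$, with $\kappa_\alpha=c_\alpha^2\lambda_\alpha$.

### 2.2 Degeneracy and the geometry of drift

Moving all neurons by a map that preserves $\nu$ leaves their distribution unchanged. The corresponding velocity fields are divergence free. The updates (3) are gradient fields, which are orthogonal to these, so drift can arise only at second order, through Lie brackets. The brackets satisfy
$$\operatorname{div}[X_\alpha,X_\beta]=(\lambda_\alpha-\lambda_\beta)\,X_\alpha\cdot X_\beta\tag{5}$$
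for each pair $\alpha,\beta$. They therefore preserve volume when $\sigma$ is pure, but not in general.

Let $\Pi$ be the orthogonal projection in $L^2(\nu)$ onto divergence-free fields, and define
$$V_{\alpha\beta}=\Pi[X_\alpha,X_\beta],\qquad \mathcal V=\operatorname{span}\{V_{\alpha\beta}\}.$$
This finite-dimensional space is invariant under $O(d)$. A *rotation field* is a field $w\mapsto\Omega w$ with $\Omega$ skew-symmetric.

**Lemma 2.1** (Drift directions). *The space $\mathcal V$ contains all rotation fields. It contains no other field if and only if $\mathcal I=\{1\}$ or $\mathcal I=\{2\}$.*

### 2.3 Learning dynamics and emergence of drift

The error, the kernel and the neurons evolve over $1$, $p$ and $p^2$ steps, respectively. We take them in this order.

#### 2.3.1 Fluctuation of the error

With the kernel frozen, the error follows the linear chain
$$r^+=r-\eta Kg.\tag{6}$$
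For $K$ near $\bar K$, small $\eta$ and $q\in\{4,10\}$, there is $c>0$ such that
$$\mathbb E|(I-\eta KA)v|^q=|v|^q-q\eta|v|^{q-2}v^TKv+O(\eta^2|v|^q)\le(1-c\eta)^q|v|^q .\tag{7}$$
Iterating (6) from the distant past thus gives a unique stationary solution. It is a function of the past batches and has a finite tenth moment. We write $\langle\cdot\rangle$ for the mean over this stationary law and a fresh batch.

#### 2.3.2 Restoring force on the kernel

Put $u=K^{-1}r$ and $u^+=u-\eta g$. Appendix C shows that the net displacement of the neurons in one step is of order $\epsilon^2$ and is governed by the field
$$Z^0=\tfrac12u_\alpha u^+_\beta\,[X_\alpha,X_\beta]-\tfrac{\eta^2}4\,g_\alpha g_\beta\,\nabla(X_\alpha\cdot X_\beta).\tag{8}$$
The coefficients of the brackets are the areas swept out by $u$.

The span of the functions $X_\alpha\cdot X_\beta$ is invariant under $O(d)$ and contains the positive constant $\sum_\alpha|X_\alpha|^2$. It therefore equals $\mathbb R\oplus\mathcal G$, where $\mathcal G$ is a sum of spaces $\mathcal H_j$ with $j\ge1$. For an orthonormal basis $\{Y\}$ of harmonics for $\mathcal G$, let
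$$k=\sum_Y\Big(\frac1p\sum_iY(w_i)\Big)Y\in\mathcal G .$$
Then $K=\bar K+\Theta(k)$, where $\Theta(k)_{\alpha\beta}=\int k\,X_\alpha\cdot X_\beta\,d\nu$. The map $\Theta$ is injective on $\mathcal G$. Write $\bar Z(k)=\langle Z^0\rangle$.

**Proposition 2.2** (Restoring force). *There is $B_0=B_0(d,\sigma)$, equal to one if $\sigma$ is pure, with the following property. If $B\ge B_0$ and $\eta$ is small enough, then $\bar Z(0)=0$, and on each $\mathcal H_j\subset\mathcal G$ the differential of $\bar Z$ at zero is $k\mapsto-\gamma_j\nabla k$, with $\gamma_j>0$.*

Thus neurons are pushed down the gradient of their own excess density, as in a fluid under pressure. By (5), the divergences of the brackets lie in $\mathcal G$. The pressure therefore acts on every mode that the brackets can compress.

#### 2.3.3 Drift as an incompressible flow

**Theorem 2.3** (Drift). *Let $B\ge B_0$. Let $\eta>0$ be below a threshold that depends only on $d$, $\sigma$, $B$ and the law of $\xi$. There is a basis $\{V_q\}$ of $\mathcal V$, with $O(d)$-invariant covariance $\Sigma=\sum_qV_q\otimes V_q$, such that the volume-preserving flow*
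$$d\Phi_\tau(w)=\sum_qV_q(\Phi_\tau(w))\circ d\mathcal B^q_\tau,\qquad\Phi_0(w)=w,\tag{9}$$
*describes SGD as follows. The $\mathcal B^q$ are standard Brownian motions, independent of each other and of the initial weights. Fix $T>0$, put $t=\lfloor\tau p^2\rfloor$, and let $p\to\infty$.*

1. *(Neurons.) For each $n$, the process $(w_i(t))_{i\le n}$, $\tau\in[0,T]$, converges in law to $(\Phi_\tau(w_i(0)))_{i\le n}$ in the Skorokhod topology.*
2. *(Population.) For each continuous $\psi$, the maximum over $t\le Tp^2$ of $\big|p^{-1}\sum_i\psi(w_i(t))-\int\psi\,d\nu\big|$ tends to zero in probability. In particular, the NTK and the similarity $\mathbf h_t(x)\cdot\mathbf h_t(x')$ stay at their infinite-width initial values.*
3. *(Performance.) For each $\tau>0$, the error $r(t)$ converges in law to the stationary law of (6) with $K=\bar K$.*
4. *(Overlaps.) For each $\tau$ and each continuous $\psi$, the average $p^{-1}\sum_i\psi(w_i(0),w_i(t))$ converges in law to $\int\psi(w,\Phi_\tau(w))\,d\nu$, jointly for finitely many $\psi$.*

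*The covariance $\Sigma$ does not depend on $y^*$. As $\eta\to0$,*
$$\Sigma=\frac{\eta^3s^2}{2}\Big(\sum_{\alpha<\beta}\frac{V_{\alpha\beta}\otimes V_{\alpha\beta}}{\kappa_\alpha+\kappa_\beta}+o(1)\Big).\tag{10}$$

The limiting error in part 3 is that of kernel regression trained by SGD. Its mean square is $\tfrac12\eta s\operatorname{tr}\bar K\,(1+O(\eta))$, by Appendix B.

## 3. Drift of Single Neurons

**Proposition 3.1** (Diffusion of tuning). *Under the assumptions of Theorem 2.3, each trajectory of $\Phi$ is a Brownian motion on $\mathbb S$ with generator $D\Delta$, where $D>0$. The overlap $\mathbf h_t(x)\cdot\mathbf h_0(x')$ converges in law to a random variable with mean*
$$\sum_\alpha c_\alpha^2\,e^{-D\lambda_\alpha\tau}\,Y_\alpha(x)Y_\alpha(x').\tag{11}$$
*If $\sigma$ is pure of degree $\ell$, with $\kappa_\alpha=\kappa$, then as $\eta\to0$,*
$$D=\frac{\eta^3\varsigma^4}{B^2}\,\frac{N^2\kappa\,(\lambda_\ell-d+2)}{8(d-1)^2}\,(1+o(1)).\tag{12}$$

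Neurons therefore do not move appreciably in $o(p^2)$ steps, and they forget their tuning over a large multiple of $p^2/D$ steps. By (10), the cubic dependence on $\eta$ found in the linear autoencoder persists for every polynomial activation.

## 4. Rigid Rotation or Mixing

Single trajectories cannot distinguish a rotating code from one that is being reshuffled. To do so, let $R_t(x)$ be the fraction of $|\mathbf h_t(x)|^2$ that lies in the span of all the initial representations $\mathbf h_0(x')$, $x'\in\mathbb S$.

**Theorem 4.1** (Rotation or mixing). *Under the assumptions of Theorem 2.3, $R_{\lfloor\tau p^2\rfloor}(x)$ converges in law, as $p\to\infty$, to a random variable $\mathcal R_\tau(x)$.*

1. *If $\mathcal I=\{1\}$ or $\{2\}$, then $\Phi_\tau$ is a Brownian motion in $SO(d)$, and $\mathcal R_\tau(x)=1$.*
2. *For every other polynomial, the flow is chaotic. For each $w\in\mathbb S$ and each unit tangent vector $v$ at $w$, almost surely,*
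$$\lim_{\tau\to\infty}\frac1\tau\log|\mathrm d\Phi_\tau\, v|=\frac{d-1}2\sum_q(v\cdot\nabla_vV_q)^2>0 .$$
*The flow is also mixing. For $\psi_1,\psi_2\in L^2(\nu)$ with $\int\psi_1\,d\nu=0$,*
$$\lim_{\tau\to\infty}\mathbb E\Big(\int(\psi_1\circ\Phi_\tau)\,\psi_2\,d\nu\Big)^2=0 .$$
*In particular, $\mathbb E\,\mathcal R_\tau(x)\to0$ as $\tau\to\infty$.*

Even $\sigma(z)=z+z^2$ belongs to the second case. There, neurons with nearly identical tuning separate exponentially fast, although they receive the same error signal and have no private noise.

## 5. Discussion

In this model, SGD noise replaces the tuning of the neurons while the population statistics and the performance stay fixed. Rigid rotation within a fixed subspace, as derived by Pashakhanloo & Koulakov (2023), occurs for exactly two kinds of activation. Our network differs from theirs in having a scalar output, normalization in place of weight decay, and label noise as the source of persistent updates.

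Blanc et al. (2020) and Li et al. (2022), the latter building on Katzenberger (1991), describe the first slow time scale of SGD near a manifold of minima. Its analogue here is $p$ steps, over which the neurons do not move. For large batches, the force in Proposition 2.2 is to leading order the descent direction of $\operatorname{tr}K^2$. This is the second term of the finite-step regularizer of Damian et al. (2021), whose first term, $\operatorname{tr}K$, is constant on the sphere. What we add is the motion that remains once this force has acted, and the proof that the force makes it incompressible.

Ratzon et al. (2024) observed undirected drift after the phase of implicit regularization. Avidan et al. (2023) studied drift in wide networks under Langevin noise injected independently into each weight. Zhang et al. (2026) showed that label noise takes two-layer linear networks out of the lazy regime, and Zhou et al. (2026) reported a quartic accumulation of noise along slow directions at extensive width. Gess et al. (2024) approximated SGD by stochastic flows on the time scale of learning itself. We know of no earlier limit theorem for the neurons of a nonlinear network on the time scale $p^2$.

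Several of our tools are classical. The neural tangent scaling is that of Jacot et al. (2018). The corrections in Appendix C follow the perturbed test function method (Papanicolaou et al., 1977). Projected brackets of gradient fields are the curvature terms of Wasserstein geometry (Otto, 2001; Lott, 2008). Isotropic Brownian flows and their Lyapunov exponents were studied by Le Jan (1985), Baxendale & Harris (1986) and, on spheres, Raimond (1999).

The proof needs finitely many harmonics and isotropic stimuli, so it covers neither ReLU networks nor the effect of a frequent stimulus. That part of the expectation of Pashakhanloo & Koulakov is not settled here. We also do not treat a trained readout, or batch sizes below $B_0$ for activations that are not pure. All long-time statements take $p\to\infty$ before $\tau\to\infty$.

## References

- Avidan, Y., Li, Q., Sompolinsky, H. Connecting NTK and NNGP. arXiv:2309.04522, 2023.
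- Baxendale, P., Harris, T. E. Isotropic stochastic flows. *Ann. Probab.* 14, 1986.
- Beckman, F. S., Quarles, D. A. On isometries of Euclidean spaces. *Proc. AMS* 4, 1953.
- Blanc, G., Gupta, N., Valiant, G., Valiant, P. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.
- Damian, A., Ma, T., Lee, J. D. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.
- Deitch, D., Rubin, A., Ziv, Y. Representational drift in the mouse visual cortex. *Curr. Biol.* 31, 2021.
- Ethier, S. N., Kurtz, T. G. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
- Gess, B., Kassing, S., Konarovskyi, V. Stochastic modified flows, mean-field limits and dynamics of stochastic gradient descent. *JMLR* 25, 2024.
- Jacot, A., Gabriel, F., Hongler, C. Neural tangent kernel. *NeurIPS*, 2018.
- Katzenberger, G. S. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19, 1991.
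- Kunita, H. *Stochastic Flows and Stochastic Differential Equations*. Cambridge, 1990.
- Kurtz, T. G., Protter, P. Weak limit theorems for stochastic integrals and stochastic differential equations. *Ann. Probab.* 19, 1991.
- Le Jan, Y. On isotropic Brownian motions. *Z. Wahrsch. Verw. Gebiete* 70, 1985.
- Li, Z., Wang, T., Arora, S. What happens after SGD reaches zero loss? *ICLR*, 2022.
- Lott, J. Some geometric calculations on Wasserstein space. *Comm. Math. Phys.* 277, 2008.
- Otto, F. The geometry of dissipative evolution equations: the porous medium equation. *Comm. PDE* 26, 2001.
- Papanicolaou, G., Stroock, D., Varadhan, S. R. S. Martingale approach to some limit theorems. *Duke Turbulence Conference*, 1977.
- Pashakhanloo, F. Contribution of task-irrelevant stimuli to drift of neural representations. arXiv:2510.21588, 2025.
- Pashakhanloo, F., Koulakov, A. Stochastic gradient descent-induced drift of representation in a two-layer neural network. *ICML*, 2023.
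- Pashakhanloo, F., Zavatone-Veth, J. A. Stimulus symmetries can confound representational similarity analyses. arXiv:2605.21324, 2026.
- Raimond, O. Flots browniens isotropes sur la sphère. *Ann. Inst. H. Poincaré Probab. Statist.* 35, 1999.
- Ratzon, A., Derdikman, D., Barak, O. Representational drift as a result of implicit regularization. *eLife*, 2024.
- Schoonover, C. E., Ohashi, S. N., Axel, R., Fink, A. J. Representational drift in primary olfactory cortex. *Nature* 594, 2021.
- Zhang, T., et al. On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397, 2026.
- Zhou, S., Barbier, J., Goldt, S. Mesoscopic learning dynamics of extensive-width neural networks. arXiv:2610.23779, 2026.
- Ziv, Y., et al. Long-term dynamics of CA1 hippocampal place codes. *Nat. Neurosci.* 16, 2013.

# Appendix

The group $O(d)$ acts on $w$, on harmonics and hence on $r$, and it preserves the law of $(A,\zeta)$. We often use that an equivariant map $\mathbb S\to\mathbb R^d$ is a multiple of $w$. In particular, an invariant tangent field is zero.

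## A. Derivation of the Drift Directions (Proof of Lemma 2.1)

Write $z=w_1+iw_2$, with coordinates of $w$ as subscripts in this section. Let $\partial_\varphi=w_1e_2-w_2e_1$. On the sphere,
$$[\nabla w_1,\nabla w_2]=\partial_\varphi,\qquad \nabla z\cdot\nabla\bar z=2-|z|^2,\qquad z\nabla\bar z-\bar z\nabla z=-2i\,\partial_\varphi .$$
The product rule then gives
$$[\nabla\operatorname{Re}z^\ell,\nabla\operatorname{Im}z^\ell]=\ell^2|z|^{2\ell-4}\big(2(\ell-1)-(\ell-2)|z|^2\big)\,\partial_\varphi .\tag{A.1}$$
For $\ell\in\mathcal I$ this field is divergence free, so it lies in $\mathcal V$. Its inner product with $\partial_\varphi$ is positive.

**Rotation fields.** The orthogonal projection of $\mathcal V$ to the rotation fields is therefore a nonzero equivariant map. Skew-symmetric matrices form an irreducible representation of $O(d)$, so there is a nonzero equivariant map $\iota$ from them into $\mathcal V$.

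If $\Omega e_1=0$, the matrix $\operatorname{diag}(1,-1,\dots,-1)$ fixes $\Omega$ and negates $\iota(\Omega)(e_1)$, which must vanish. On $e_1^\perp$, the map $v\mapsto\iota(ve_1^T-e_1v^T)(e_1)$ commutes with $O(d-1)$, so it is a scalar. Hence $\iota(\Omega)(w)$ is a fixed nonzero multiple of $\Omega w$, and $\mathcal V$ contains all rotation fields.

**The rigid cases.** For $\mathcal I=\{1\}$, the brackets are combinations of the fields $w_ie_j-w_je_i$. For $\mathcal I=\{2\}$, each $X_\alpha$ is the field induced on $\mathbb S$ by the projective action of a symmetric matrix. The bracket of two such fields is induced by their commutator, which is skew-symmetric. In both cases all brackets are rotation fields.

**The other cases.** If $\mathcal I$ contains some $\ell\ge3$, the nonzero field (A.1) vanishes together with its first derivatives on $\{z=0\}$. It is therefore not a rotation field.

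The remaining case is $\mathcal I=\{1,2\}$. Here $[\nabla w_1,\nabla(w_2w_3)]=-2w_2w_3\nabla w_1$. This is not a gradient, because $d(w_2w_3)\wedge dw_1\ne0$, so its image under $\Pi$ is nonzero. The antipodal map sends that image to its negative, whereas it fixes every rotation field. ∎

## B. Derivation of the Restoring Force (Proof of Proposition 2.2)

The map $\bar Z$ is equivariant, so $\bar Z(0)=0$. An equivariant linear map from $\mathcal H_j$ to tangent fields is determined by its value at $e_1$, which is an $O(d-1)$-equivariant map $\mathcal H_j\to\mathbb R^{d-1}$. Under $O(d-1)$, the space $\mathcal H_j$ splits into the harmonics of degrees $0,\dots,j$, each appearing once. Such maps therefore form a line, spanned by the gradient. This gives the form $-\gamma_j\nabla k$, and it remains to find the sign of $\gamma_j$.

Let $\mathsf C=\langle uu^T\rangle$ and $\mathsf G=\langle gg^T\rangle$. Since $\mathbb E[g\mid r]=Ku$, stationarity gives
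$$K\mathsf C+\mathsf CK=\eta\mathsf G,\qquad \mathsf G=sI+\mathcal A(K\mathsf CK),$$
where
$$\mathcal A(M)=\mathbb E[AMA]=(1-B^{-1})M+B^{-1}\mathbb E\big[(\phi^TM\phi)\,\phi\phi^T\big].$$
These linear equations have a solution that is smooth in $(\eta,K)$, with
$$\mathsf C=\tfrac{\eta s}2\big(K^{-1}+\eta\mathsf C_2+O(\eta^2)\big),\qquad \mathsf G=s\big(I+\tfrac\eta2\mathcal A(K)+O(\eta^2)\big).\tag{B.1}$$
Here $K\mathsf C_2+\mathsf C_2K=\mathcal A(K)$. Thus $\mathsf C_2=\frac12I+O(B^{-1})$, and this estimate may be differentiated in $K$.

Substitute (B.1) and $\langle uu^{+T}\rangle=\mathsf C-\eta\mathsf CK$ into (8). Symmetric matrices contribute nothing to the bracket term, and $\sum_\alpha|X_\alpha|^2$ is constant. Therefore
$$\bar Z=-\frac{\eta^3s}8\Big(2(\mathsf C_2K)_{\alpha\beta}[X_\alpha,X_\beta]+\mathcal A(K)_{\alpha\beta}\nabla(X_\alpha\cdot X_\beta)+O(\eta)\Big).$$
Differentiate in the direction of a unit vector $k\in\mathcal H_j\subset\mathcal G$, and integrate against $\nabla k$. Using $\int\nabla k\cdot\nabla(X_\alpha\cdot X_\beta)\,d\nu=\lambda_j\Theta(k)_{\alpha\beta}$, we obtain
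$$\gamma_j=\frac{\eta^3s}8\Big((1-B^{-1})\|\Theta(k)\|_F^2+B^{-1}\mathbb E\big(\phi^T\Theta(k)\phi\big)^2+b_j+O(\eta)\Big).\tag{B.2}$$
The term $b_j$ comes from the brackets and is $O(B^{-1})$. Since $\Theta(k)\neq0$, we have $\gamma_j>0$ when $B$ is large and $\eta$ is then small.

Now let $\sigma$ be pure of degree $\ell$. The brackets are divergence free by (5), so $b_j=0$. Also $X_\alpha\cdot X_\beta=(\lambda_\ell+\frac12\Delta)(f_\alpha f_\beta)$. Hence $\Theta(k)=c'M$ for a scalar $c'$, where $M=\int k\,\phi\phi^Td\nu$. Both $c'$ and $M$ are nonzero, because $\Theta(k)$ is. Then
$$\int k\,\phi^T\Theta(k)\phi\,d\nu=c'\|M\|_F^2\ne0,$$
so the second term of (B.2) is positive. Thus $\gamma_j>0$ for every $B\ge1$ and small $\eta$. ∎

## C. Derivation of the Net Displacement of a Neuron

We fix $B$ and $\eta$. We will construct a small correction of each neuron's position whose increments are of order $\epsilon^2$, with mean of order $\epsilon^4$. Constants may depend on the fixed parameters, but not on $p$, the step or the neuron.

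### C.1 Expansion of one step

Let $\mu=p^{-1}\sum_i\delta_{(w_i,a_i)}$. Let $m$ list the moments $m_\psi=\int\psi\,d\mu$ for a basis of the polynomials $\psi(w,a)$ up to some degree. Our construction has finitely many stages, each involving finitely many moments, and we take the degree large enough to include them all. Let $\bar m$ be the value of $m$ when $w\sim\nu$ and $a$ is an independent fair sign. Both $K$ and $k$ are affine functions of $m$.

A *symbol* is a polynomial in $r$ whose coefficients are smooth functions of one neuron $(w,a)$ and of $m$ near $\bar m$. It is *slow* if it does not depend on $r$. We treat $m$ and $r$ as independent variables.

For a polynomial tangent field $Z(w,a)$ and a slow symbol $F$, the derivative of $F$ when all neurons move along $Z$ is the slow symbol
$$\partial_ZF=Z\cdot\nabla_wF+\sum_\psi\frac{\partial F}{\partial m_\psi}\int Z\cdot\nabla\psi\,d\mu .$$
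If $Z$ is a combination of fixed fields, with coefficients depending on $m$, $r$ or the batch, then $\partial_Z$ is the same combination of derivatives. Put $L_\alpha=\partial_{aX_\alpha}$ and $M_{\alpha\beta}=\partial_{\nabla(X_\alpha\cdot X_\beta)/2}$. Since $a^2=1$, we have $[L_\alpha,L_\beta]=\partial_{[X_\alpha,X_\beta]}$.

Let $\rho=1+|r|$. All estimates in this appendix hold when $|m-\bar m|\le\delta$ and $\epsilon\rho^2\le1$, for a small fixed $\delta$ and large $p$. We write $\mathbb E_t$ for the conditional mean over the current batch.

The update (2) agrees with a geodesic step up to third-order terms, while the flow of a gradient field $X$ has acceleration $\frac12\nabla|X|^2$. For slow $F$, therefore,
$$F'=F-\epsilon\eta g_\alpha L_\alpha F+\tfrac{\epsilon^2\eta^2}2g_\alpha g_\beta(L_\alpha L_\beta-M_{\alpha\beta})F+O(\epsilon^3\rho^3).\tag{C.1}$$
Put $n_\gamma=\int af_\gamma\,d\mu$. Then $r'-r=\epsilon^{-1}(n'-n)$ and $L_\alpha n_\gamma=K_{\alpha\gamma}$. In particular, $r'=r^++O(\epsilon\rho^2)$.

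Continue the Taylor expansion to higher order. The coefficient of $\epsilon^i$ in $w'$ and $m'$ is homogeneous of degree $i$ in $g$. In $r'$ it is homogeneous of degree $i+1$ in $(r,g)$. For a symbol $F$ of degree $j\le4$ in $r$, this gives
$$\mathbb E_tF'=\sum_{i=0}^{4-j}\epsilon^iP_iF+O(\epsilon^{5-j}\rho^5),\tag{C.2}$$
where $P_iF$ is a symbol of degree at most $i+j$, and $P_0$ is the transition operator of (6). The vector $g$ is odd in $(r,\zeta)$, and $\zeta$ is symmetric given $A$. Hence $P_i$ preserves parity in $r$ for even $i$ and reverses it for odd $i$.

### C.2 Averaging over the error

On polynomials of degree at most four, $I-P_0$ is block triangular with respect to the degree. Its block in degree $j\ge1$ is $\eta(K^{[j]}+O(\eta))$, where the eigenvalues of $K^{[j]}$ are sums of $j$ eigenvalues of $K$. These blocks are invertible for small $\eta$. Each such polynomial $F$ therefore has a unique decomposition
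$$F=\langle F\rangle+(I-P_0)\Gamma F,\qquad(\Gamma F)(0)=0 .$$
The operator $\Gamma$ is smooth in $K$, preserves parity, and does not raise the degree. Odd polynomials have mean zero.

For a field $Z$, define
$$J_mZ=Z-a\,X_\gamma\,(K^{-1})_{\gamma\beta}\int aX_\beta\cdot Z\,d\mu .$$

**Lemma C.1** (First correction). *Every slow symbol $F$ has a correction $\hat F=F+O(\epsilon\rho)$ such that*
$$\mathbb E_t\hat F'-\hat F=\epsilon^2\partial_{J_m\bar Z(k)}F+\epsilon^4\mathcal DF+O(\epsilon^5\rho^5),\tag{C.3}$$
$$\hat F'-\hat F=\epsilon^2\partial_{Z^\sharp}F+O(\epsilon^3\rho^3).\tag{C.4}$$
*Here $\mathcal DF$ is slow, and $\mathcal D$ commutes with $O(d)$. The random field $Z^\sharp$ does not depend on $F$. It has degree at most two in $r$, with coefficients smooth in $m$. At $m=\bar m$,*
$$Z^\sharp=Z^0+Q(r^+)-Q(r),\qquad Q=\Gamma\,\mathbb E[Z^0\mid r].$$

*Proof.* Put $F_0=F$. For $1\le j\le4$, define
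$$S_j=\sum_{i=1}^jP_iF_{j-i},\qquad F_j=\Gamma S_j,\qquad \hat F=\sum_{j=0}^4\epsilon^jF_j .$$
By induction, $S_j$ and $F_j$ have degree at most $j$ and the parity of $j$. By (C.2),
$$\mathbb E_t\hat F'-\hat F=\sum_{j=1}^4\epsilon^j\langle S_j\rangle+O(\epsilon^5\rho^5).$$
The terms $j=1,3$ vanish by parity. Set $\mathcal DF=\langle S_4\rangle$. All the operations used commute with $O(d)$.

It remains to identify the order $\epsilon^2$. We have $S_1=-\eta r_\alpha L_\alpha F$ and $(I-P_0)u=\eta r$, so $F_1=-u_\alpha L_\alpha F$. Write $u'=u^++\epsilon\chi+O(\epsilon^2\rho^3)$, which defines a vector $\chi$ that is quadratic in $(r,g)$. By (C.1), the increment of $F+\epsilon F_1$ is
$$\epsilon^2(\mathcal O-\chi_\gamma L_\gamma)F+O(\epsilon^3\rho^3),\qquad \mathcal O=\tfrac{\eta^2}2g_\alpha g_\beta(L_\alpha L_\beta-M_{\alpha\beta})+\eta\,u^+_\alpha g_\beta L_\beta L_\alpha .$$
Substituting $\eta g=u-u^+$ in the terms with two factors $L$ gives
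$$\mathcal O=\partial_{Z^0}+\tfrac12(u_\alpha u_\beta-u^+_\alpha u^+_\beta)L_\alpha L_\beta .\tag{C.5}$$

Next expand $K'u'=r'$, applying (C.1) to $n_\gamma$ and to $K_{\gamma\alpha}=L_\alpha n_\gamma$. The terms of order $\epsilon$ give $(K\chi)_\gamma=\mathcal On_\gamma$. By (C.5),
$$(K\chi)_\gamma=\int aX_\gamma\cdot Z^0\,d\mu+\tfrac12(u_\alpha u_\beta-u^+_\alpha u^+_\beta)\int a\,X_\alpha\cdot\nabla(X_\beta\cdot X_\gamma)\,d\mu .$$
Both integrands are odd in $a$, so $\chi=0$ at $\bar m$. The second term has stationary mean zero. Hence the field $Z=Z^0-a\chi_\gamma X_\gamma$ has mean $\langle Z\rangle=J_m\bar Z(k)$.

Let $Q=\Gamma\,\mathbb E[Z\mid r]$ and $Z^\sharp=Z+Q(r^+)-Q(r)$. By (C.5), the symbol
$$F+\epsilon F_1+\epsilon^2\big(\tfrac12u_\alpha u_\beta L_\alpha L_\beta F+\partial_QF\big)$$
has increment $\epsilon^2\partial_{Z^\sharp}F+O(\epsilon^3\rho^3)$, and $\mathbb E[Z^\sharp\mid r]=\langle Z\rangle$. The term in parentheses vanishes at $r=0$. By uniqueness of the decomposition it equals $F_2$, and $\langle S_2\rangle=\partial_{\langle Z\rangle}F$. The remaining terms of $\hat F$ are $O(\epsilon^3\rho^3)$. ∎

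### C.3 Averaging over the kernel

For $v\in\mathcal G$, let
$$E_v=J_m\int_0^1\mathrm d\bar Z_{\theta k}(v)\,d\theta .$$
This field is linear in $v$ and smooth in $m$, and $E_k=J_m\bar Z(k)$. Define a linear map $\Lambda=\Lambda(m)$ on $\mathcal G$ by $\partial_{E_v}k=-\Lambda v$.

At $\bar m$ and for $v\in\mathcal H_j$, Proposition 2.2 gives $E_v=-\gamma_j\nabla v$ and $\Lambda v=\gamma_j\lambda_jv$. After decreasing $\delta$, we therefore have
$$v\cdot\Lambda v\ge c|v|^2.\tag{C.6}$$

Define the random field $U(r,A,\zeta)=\Pi Z^\sharp|_{m=\bar m}$. Explicitly, with $K=\bar K$ and $\bar Q=\Pi Q$,
$$U=\tfrac12u_\alpha u_\beta^+V_{\alpha\beta}+\bar Q(r^+)-\bar Q(r).\tag{C.7}$$
It takes values in $\mathcal V$ and has degree at most two in $r$. Moreover, $\mathbb E[U\mid r]=\Pi\bar Z(0)=0$.

**Lemma C.2** (Corrected position). *There are an $\mathbb R^d$-valued function $W$ of the neuron, $m$, $r$ and $\epsilon$, and constants $b_{\pm1}$, such that*
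$$W=w+O(|k|+\epsilon\rho),\tag{C.8}$$
$$\mathbb E_tW'-W=\epsilon^4b_aw+O\big(\epsilon^4|m-\bar m|+\epsilon^2|k|^3+\epsilon^5\rho^5\big),\tag{C.9}$$
$$W'-W=\epsilon^2U(w)+O\big(\epsilon^2\rho^2|m-\bar m|+\epsilon^3\rho^3\big).\tag{C.10}$$

*Proof.* Let $G_1[v]=E_{\Lambda^{-1}v}(w)$. Let $G_2$ be the symmetric bilinear form satisfying
$$2G_2[\Lambda v,v]=(\partial_{E_v}G_1)[v]\qquad\text{for all }v\in\mathcal G,$$
where the derivative acts on the coefficients of $G_1$. By (C.6), this Lyapunov equation has a unique solution, smooth in $(w,m)$.

Put $F=w+G_1[k]+G_2[k,k]$. The terms of first and second order in $k$ cancel, leaving
$$\partial_{E_k}F=(\partial_{E_k}G_2)[k,k]=O(|k|^3).$$
Let $W=\hat F$, so that (C.8) holds. The symbol $F$ is equivariant, and $\bar m$ is fixed by $O(d)$. Hence $\mathcal DF=b_aw$ at $\bar m$, and (C.3) gives (C.9).

At $\bar m$ we have $k=0$, and $G_1[v]=-\lambda_j^{-1}\nabla v$ for $v\in\mathcal H_j$. Thus, for a field $Z$ that does not depend on $a$,
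$$\partial_ZF\big|_{\bar m}=Z-\sum_Y\lambda_Y^{-1}\,\nabla Y\int\nabla Y\cdot Z\,d\nu ,$$
where $Y$ runs over our basis of $\mathcal G$. If $\operatorname{div}Z\in\mathcal G$, the right side is $\Pi Z$. By (5) and (8), this condition holds for $Z^\sharp|_{\bar m}$. Equation (C.10) now follows from (C.4). ∎

### C.4 Calculation of the covariance

Define $\Sigma=\langle U\otimes U\rangle$, with $K=\bar K$. It is invariant under $O(d)$ and does not involve $y^*$. In this subsection only, error terms are uniform as $\eta\to0$.

The first term of (C.7) equals $-\frac\eta2u_\alpha g_\beta V_{\alpha\beta}$. Its conditional mean is $-\frac\eta4\sum_{\alpha,\beta}(\kappa_\beta-\kappa_\alpha)u_\alpha u_\beta V_{\alpha\beta}$. On quadratic forms, $I-P_0$ multiplies $u_\alpha u_\beta$ by $\eta(\kappa_\alpha+\kappa_\beta)$ to leading order. So $\bar Q$ is the quadratic form
$$\bar Q=-\frac14\sum_{\alpha,\beta}\frac{\kappa_\beta-\kappa_\alpha}{\kappa_\alpha+\kappa_\beta}u_\alpha u_\beta V_{\alpha\beta}+O(\eta|u|^2).$$
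Since $u^+=u+\eta\zeta+O(\eta|u|)$, it follows that
$$U=\eta\sum_{\alpha,\beta}\frac{\kappa_\alpha}{\kappa_\alpha+\kappa_\beta}u_\alpha\zeta_\beta V_{\alpha\beta}+O(\eta|u|^2+\eta^2).$$

By (7) and the symmetry of $\zeta$,
$$\mathbb E[|r^+|^4\mid r]\le(1-c\eta)|r|^4+C\eta^2|r|^2+C\eta^4 .$$
Hence $\langle|u|^4\rangle=O(\eta^2)$, and the remainder in $U$ is $O(\eta^2)$ in $L^2$. Inserting $\langle uu^T\rangle=\frac{\eta s}2\bar K^{-1}+O(\eta^2)$ and $\mathbb E\zeta\zeta^T=sI$ gives (10).

The leading term of (10) is positive definite on $\mathcal V$. For small $\eta$, therefore, $\Sigma=\sum_qV_q\otimes V_q$ for some basis $\{V_q\}$ of $\mathcal V$.

## D. Convergence to the Flow (Proof of Theorem 2.3)

### D.1 An exactly incompressible reference system

Extend the sequence of batches to negative times. Let $\bar r_t$ be the stationary solution of (6) with $K=\bar K$, driven by the same batches as the network. Put $\bar U_t=U(\bar r_t,A_t,\zeta_t)$. Define $\tilde w_i(0)=w_i(0)$, and obtain $\tilde w_i(t+1)$ by following the field $\bar U_t$ from $\tilde w_i(t)$ for time $\epsilon^2$.

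These maps preserve $\nu$ and do not depend on the initial weights. Given the batches, the points $\tilde w_i(t)$ are therefore i.i.d. with law $\nu$ at each $t$. Let $\tilde m_t$ be their moments. Hoeffding's inequality and a union bound give
$$\|\tilde m_t-\bar m\|_{L^4}\le C\epsilon,\qquad\max_{t\le Tp^2}|\tilde m_t-\bar m|\to0\ \text{ in probability}.\tag{D.1}$$
The same holds for the empirical mean of any bounded function.

From now on, let $\rho_t=1+|r_t|+|\bar r_t|$. Taylor's formula gives
$$\tilde w'-\tilde w=\epsilon^2\bar U(\tilde w)+\tfrac{\epsilon^4}2(\mathrm d\bar U\,\bar U)(\tilde w)+O\big(\epsilon^6(1+|\bar r|)^6\big).\tag{D.2}$$
Let $H(w,r)=\frac12\mathbb E[(\mathrm dU\,U)(w)\mid r]$, which has degree at most four in $r$. By equivariance, $\langle H\rangle=\tilde b\,w$ for a constant $\tilde b$. When $\epsilon\rho^2\le1$, the corrected point $\tilde W=\tilde w+\epsilon^4(\Gamma H)(\tilde w,\bar r)$ satisfies
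$$\mathbb E_t\tilde W'-\tilde W=\epsilon^4\tilde b\,\tilde w+O(\epsilon^6\rho^6),\qquad\tilde W'-\tilde W=\epsilon^2\bar U(\tilde w)+O(\epsilon^4\rho^4).\tag{D.3}$$

### D.2 Bounds on the error and the kernel

Let $S$ be the first step at which $|m-\bar m|>\delta$ or $\epsilon\rho^2>1$, and let $S_T=\min(S,\lfloor Tp^2\rfloor)$. The variables $r_0$ and $\epsilon^{-1}(m_0-\bar m)$ have moments of all orders bounded in $p$. Hence $\Pr(S=0)\to0$, and we restrict all expectations to the event $S>0$.

At step $S$ we still have $|m-\bar m|\le2\delta$ and $\epsilon\rho^2\le C$. We choose $\delta$ so that all symbols are defined there. For a variable at step $t$, let $\|\cdot\|_q$ be its $L^q$ norm on the event $t\le S$.

We will use the following consequence of optional stopping. If $y_t\ge0$ and $\mathbb E_ty_{t+1}\le y_t+z_t$ for $t<S_T$, with $z_t\ge0$ adapted, then
$$\Pr\Big(\max_{t\le S_T}y_t\ge\lambda\Big)\le\lambda^{-1}\,\mathbb E\Big(y_0+\sum_{t<S_T}z_t\Big).\tag{D.4}$$

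**The error.** Before $S$ we have $r'=(I-\eta KA)r+O(1)$. By (7) and Minkowski's inequality, $\|\rho_t\|_{10}\le C$ for all $t$. The probability of stopping by step $Tp^2$ because $\epsilon\rho^2>1$ is therefore at most $C\epsilon^{-4}\epsilon^{5}$, which tends to zero.

**The kernel.** Apply Lemma C.1 to $k$. Before $S$,
$$\hat k=k+O(\epsilon\rho),\qquad\mathbb E_t\hat k'-\hat k=-\epsilon^2\Lambda\hat k+O(\epsilon^3\rho),\qquad|\hat k'-\hat k|\le C\epsilon^2\rho^2 .$$
By (C.6) and Young's inequality,
$$\begin{aligned}\mathbb E_t|\hat k'|^4-|\hat k|^4&\le-4c\epsilon^2|\hat k|^4+C\big(\epsilon^3\rho|\hat k|^3+\epsilon^4\rho^4|\hat k|^2+\epsilon^8\rho^8\big)\\&\le-c\epsilon^2|\hat k|^4+C\epsilon^6\rho^8 .\end{aligned}$$
Iterating this inequality, and also applying (D.4) to it, gives
$$\|k_t\|_4\le C\epsilon,\qquad\max_{t\le S_T}|k_t|\to0\ \text{ in probability}.\tag{D.5}$$

**Comparison of the errors.** Before $S$,
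$$r'-\bar r'=(I-\eta\bar KA)(r-\bar r)+O(|k|\rho+\epsilon\rho^2).$$
Since $k$ is bounded, (D.5) gives $\|k_t\|_8\le C\epsilon^{1/2}$. By (7) and Hölder's inequality,
$$\|r_t-\bar r_t\|_4\le C(1-c\eta)^t+C\epsilon^{1/2}.\tag{D.6}$$

### D.3 Comparison of the neurons

Fix $n$, and put
$$\Xi_i=W_i-\tilde W_i,\qquad e=\frac1p\sum_{i}|\Xi_i|^2+\sum_{i\le n}|\Xi_i|^2,\qquad\theta=|k|+\epsilon\rho .$$
Up to step $S$, the quantities $\Xi_i$ and $\theta$ are bounded. By (C.8) and the Lipschitz continuity of polynomials on $\mathbb S$,
$$\Xi_i=w_i-\tilde w_i+O(\theta),\qquad|m-\bar m|\le|\tilde m-\bar m|+C(\sqrt e+\theta).\tag{D.7}$$

For unit vectors $w$ and $\tilde w$,
$$(w-\tilde w)\cdot(b_aw-\tilde b\tilde w)=\tfrac12(b_a+\tilde b)|w-\tilde w|^2 .$$
We therefore need not compute $b_a$ or $\tilde b$. Before $S$, equations (C.9) and (D.3) give
$$\Xi_i\cdot\mathbb E_t(\Xi_i'-\Xi_i)\le C\epsilon^4\big(|\Xi_i|^2+|m-\bar m|^2+\theta+\epsilon^{-2}|k|^3+\epsilon\rho^5\big).$$
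Since $U$ has degree at most two in $r$, equations (C.10) and (D.3) give
$$|\Xi_i'-\Xi_i|\le C\epsilon^2\rho^2\big(|w_i-\tilde w_i|+|m-\bar m|+|r-\bar r|+\epsilon\rho\big).$$
Combining these bounds with (D.7), we obtain
$$\mathbb E_te'\le(1+C\epsilon^4\rho^4)\,e+C\epsilon^4\mathcal E,\tag{D.8}$$
where
$$\mathcal E=\rho^4\big(\theta+|\tilde m-\bar m|^2+|r-\bar r|^2\big)+\epsilon^{-2}|k|^3 .$$

By (D.1), (D.5), (D.6) and Hölder's inequality,
$$\mathbb E[\mathcal E_t\mathbf 1_{t<S}]\le C\epsilon+C(1-c\eta)^t .$$
Hence $\epsilon^4\,\mathbb E\sum_{t<S_T}\mathcal E_t\le C\epsilon$. Also $\mathbb Ee_0\le C\epsilon^2$.

Let $\pi_t=\prod_{j<t}(1+C\epsilon^4\rho_j^4)^{-1}$. By (D.8), the bound (D.4) applies to $y_t=\pi_te_t$, so $\max_{t\le S_T}\pi_te_t\to0$ in probability. The variable $\pi_{S_T}^{-1}$ is bounded in probability, because $\epsilon^4\,\mathbb E\sum_{t<S_T}\rho_t^4\le C$. Therefore
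$$\max_{t\le S_T}e_t\to0\quad\text{in probability}.$$

By (D.1), (D.5) and (D.7), the maximum of $|m_t-\bar m|$ over $t\le S_T$ also tends to zero in probability. Both reasons for stopping are now excluded, so $\Pr(S\le Tp^2)\to0$. We conclude that
$$\max_{t\le Tp^2}\Big(\frac1p\sum_i|w_i-\tilde w_i|^2+\sum_{i\le n}|w_i-\tilde w_i|^2\Big)\to0\quad\text{in probability}.\tag{D.9}$$

### D.4 Limit of the reference system

The fields $\bar U_t$ form a stationary ergodic sequence of martingale differences in $\mathcal V$, with finite fourth moment. Let
$$\mathcal M_\tau=\epsilon^2\sum_{t<\lfloor\tau p^2\rfloor}\bar U_t .$$
The expected largest jump of $\mathcal M$ on $[0,T]$ is $O(\epsilon)$. By the ergodic theorem, its quadratic variation $[\mathcal M]_\tau$ tends to $\tau\Sigma$ in probability. These are the hypotheses of the martingale central limit theorem (Ethier & Kurtz, 1986, Theorem 7.1.4). Thus $\mathcal M$ converges in law to $\sum_qV_q\mathcal B^q$.

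By (D.2), the points $(\tilde w_i)_{i\le n}$ solve a stochastic integral equation with smooth coefficients, driven by $(\mathcal M,[\mathcal M])$. The equation has an additive error whose supremum has mean $O(\epsilon^2)$. We extend the coefficients to $\mathbb R^{dn}$ with compact support.

We use the following case of Kurtz & Protter (1991, Theorem 5.4). Suppose the coefficients are bounded and Lipschitz, and the drivers and additive terms converge jointly in law. Suppose each driver is a martingale with uniformly bounded expected quadratic variation, or has uniformly bounded expected total variation. Then the solutions converge in law to the solution of the limiting equation.

Here the limiting equation is
$$dw=\sum_qV_q(w)\,d\mathcal B^q+\frac12\sum_q(\mathrm dV_q\,V_q)(w)\,d\tau ,$$
which is the Itô form of (9). The $V_q$ are smooth and divergence free, so (9) generates volume-preserving diffeomorphisms (Kunita, 1990).

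### D.5 Summary of the proof

Part 1 follows from Section D.4 and (D.9). Part 2 follows from (D.1) and (D.9), first for Lipschitz $\psi$ and then by uniform approximation. Part 3 follows from (D.6) and $\Pr(S\le Tp^2)\to0$.

For part 4, (D.9) lets us replace $w_i$ by $\tilde w_i$. The reference trajectories are exchangeable. Hence a joint moment of order $n$ of the averages is, up to $O(1/p)$, an expectation over $n$ distinct trajectories. By Section D.4, it converges to the corresponding moment of the integrals. Bounded random variables are determined by their moments, which proves part 4. Formula (10) was derived in Section C.4. ∎

## E. Properties of the Flow (Proofs of Proposition 3.1 and Theorem 4.1)

### E.1 Calculation of the diffusion coefficient

The generator $\frac12\sum_qV_q^2$ is an invariant second-order operator that annihilates constants. It therefore equals $D\Delta$, with $2(d-1)D=\sum_q|V_q|^2>0$. Equation (11) follows from part 4 of Theorem 2.3 and (1).

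For pure $\sigma$, we have $V_{\alpha\beta}=(\nabla^2f_\beta)X_\alpha-(\nabla^2f_\alpha)X_\beta$. Invariance gives
$$\sum_\alpha X_\alpha\otimes X_\alpha=\frac{N\kappa}{d-1}I,\qquad\sum_\alpha\nabla^2f_\alpha\otimes X_\alpha=0 ,$$
and Bochner's formula gives $\sum_\alpha\|\nabla^2f_\alpha\|_F^2=N\kappa(\lambda_\ell-d+2)$. Hence
$$\sum_{\alpha<\beta}|V_{\alpha\beta}|^2=\frac{N^2\kappa^2(\lambda_\ell-d+2)}{d-1}.$$
Together with (10), this yields (12). ∎

### E.2 The subspace of representations

The initial representations span the same space as the vectors $p^{-1/2}(Y_\alpha(w_i(0)))_i$, whose Gram matrix tends to the identity. Write $\sigma_x(w)=\sigma(w\cdot x)$. By parts 2 and 4 of Theorem 2.3, $R_{\lfloor\tau p^2\rfloor}(x)$ converges in law to
$$\mathcal R_\tau(x)=\|\sigma_x\|_{L^2}^{-2}\sum_\alpha\Big(\int(\sigma_x\circ\Phi_\tau)\,Y_\alpha\,d\nu\Big)^2.\tag{E.1}$$

If $\mathcal I=\{1\}$ or $\{2\}$, Lemma 2.1 shows that (9) is a Brownian motion in $SO(d)$. Then $\sigma_x\circ\Phi_\tau\in\mathcal F$, so $\mathcal R_\tau(x)=1$. From now on we assume the other case, in which some $V_q$ is not a rotation field.

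### E.3 The Lyapunov exponent

For a field $V$ and a unit tangent vector $v$ at $w$, let $\mathsf S_w(v)=v\cdot\nabla_vV$ be the strain. It vanishes identically exactly when $V$ is a rotation field. Write $\mathsf S^q$ for the strain of $V_q$.

The drift and the variance rate of $\log|\mathrm d\Phi_\tau v|$ are invariant functions on the unit tangent bundle. Since $O(d)$ acts transitively there, they are constants. The process is therefore a Brownian motion with some drift $\lambda_L$ and variance rate $\omega^2=\sum_q\mathsf S^q_w(v)^2>0$.

Let $M$ be a linear map between Euclidean spaces of dimension $d-1$, with $|\det M|=1$. Computing the volume of $\{|Mv|\le1\}$ in polar coordinates shows that $|Mv|^{-(d-1)}$ has mean one over unit vectors $v$. The flow preserves volume, so $\mathbb E|\mathrm d\Phi_\tau v|^{-(d-1)}=1$. The Gaussian moment formula then gives $\lambda_L=\frac{d-1}2\omega^2$.

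### E.4 Mixing

We need an infinitesimal analogue, on the sphere, of the theorem of Beckman & Quarles (1953).

**Lemma E.1** (One preserved distance). *Let $V$ be a smooth divergence-free field, and let $|c|<1$. If $V(w)\cdot w'+V(w')\cdot w=0$ whenever $w\cdot w'=c$, then $V$ is a rotation field.*

*Proof.* Let $w,v,e$ be orthonormal, $b=\sqrt{1-c^2}$ and $w'=cw+bv$. Differentiating the hypothesis in $w$ along $e$ gives
$$\mathrm dV_w(e)\cdot w'+V(w')\cdot e=0 .$$
Now rotate the pair $(v,e)$ in its plane, so that $\dot v=e$ and $\dot e=-v$. This gives
$$-\mathrm dV_w(v)\cdot w'+b\,\mathsf S_w(e)+b\,\mathsf S_{w'}(e)-V(w')\cdot v=0 .$$
Tangency of $V$ gives $\mathrm dV_w(v)\cdot w'=-cV(w)\cdot v+b\,\mathsf S_w(v)$. Tangency and the hypothesis give $V(w')\cdot v=cV(w)\cdot v$. Therefore
$$\mathsf S_w(v)=\mathsf S_w(e)+\mathsf S_{w'}(e).$$
By symmetry, the right side also equals $\mathsf S_{w'}(v')$, where $v'$ is the unit tangent at $w'$ pointing toward $w$. Sum over an orthonormal basis of the $d-2$ directions $e$. The strain has zero trace, so $(d-2)\mathsf S_w(v)=-2\mathsf S_w(v)$. Thus the strain vanishes. ∎

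Consider the set $\{(w,w'):w'\ne\pm w\}$, which is connected and has full measure. At each of its points, the fields $V\oplus V$ with $V\in\mathcal V$ span the tangent space. Indeed, the rotation fields span the directions that keep $w\cdot w'$ fixed. By Lemma E.1 and the invariance of $\mathcal V$, some field changes $w\cdot w'$ at the given point.

The motion of two points under $\Phi$ has generator $\frac12\sum_q(V_q\oplus V_q)^2$. Since the fields are divergence free, this operator is symmetric on smooth functions in $L^2(\nu\otimes\nu)$. Smooth functions are preserved by the semigroup $\mathcal P_\tau$, so they form a core and the generator is self-adjoint. By the spectral theorem, $\mathcal P_\tau$ converges strongly to the projection onto its kernel.

Let $F$ lie in the kernel, and approximate it in the graph norm by smooth functions $F_n$. Integration by parts gives $\sum_q\|(V_q\oplus V_q)F_n\|^2\to0$. So $(V\oplus V)F=0$ as a distribution for every $V\in\mathcal V$. By the spanning property, $F$ is constant almost everywhere. Hence, when $\int\psi_1\,d\nu=0$,
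$$\mathbb E\Big(\int(\psi_1\circ\Phi_\tau)\,\psi_2\,d\nu\Big)^2=\iint(\psi_2\otimes\psi_2)\;\mathcal P_\tau(\psi_1\otimes\psi_1)\,d\nu\,d\nu\longrightarrow0 .$$
Taking $\psi_1=\sigma_x$ and $\psi_2=Y_\alpha$ in (E.1) gives $\mathbb E\,\mathcal R_\tau(x)\to0$. This completes the proof of Theorem 4.1. ∎
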